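\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How many time periods are needed to estimate\\ the panel logit AR($p$) model with fixed effects?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C13, C23, C25.

\noindent Keywords: dynamic panel logit models, fixed effects, higher order state dependence, identification.

\begin{center}
\textbf{Abstract}
\end{center}

The panel logit AR($p$) model with fixed effects has moment functions that are valid for all covariate values only if $T\geq p+2$ periods are observed after the initial condition (Honor\'{e} and Weidner, 2020; Dano, 2023). For $p=2$, Kruiniger (2023) counted the additional ``special'' moment functions that exist when there are no covariates. We determine, for all $p$ and $T$, which linear combinations of the lag coefficients are identified in the model without covariates. In particular, for $T\geq 3$ the whole coefficient vector is generically point identified, and estimable at the root-$n$ rate, if and only if
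\[
p\leq 2(T-2)+\sum_{d=2}^{T-2}\varphi(d),
\]
where $\varphi$ is Euler's totient function. The number of periods needed is therefore about $\pi\sqrt{p/3}$ rather than $p+2$. The same threshold holds with discrete covariates that can stay constant over time. With continuous covariates of sufficient range, three periods identify the model for every $p$.

\newpage

\section{The minimal number of periods for the model without covariates}

Our notation is close to that of Honor\'{e} and Weidner (2020), H\&W for short, with the individual index dropped. We observe an initial condition $W=(Y_0,\ldots,Y_{1-p})'\in\{0,1\}^p$ and outcomes $Y=(Y_1,\ldots,Y_T)$. Given $W=w$ and the fixed effect $A=\alpha$, the probability of $Y=y$ is
\[
p_w(y,\gamma,\alpha)=\prod_{t=1}^T\frac{\exp[y_t(\alpha+\sum_{l=1}^p\gamma_ly_{t-l})]}{1+\exp(\alpha+\sum_{l=1}^p\gamma_ly_{t-l})}.
\]
Every $w$ has positive probability, and the distribution $Q_w$ of $A$ given $W=w$ is unrestricted. The data reveal $P_w(y)=\int p_w(y,\gamma,\alpha)\,dQ_w(\alpha)$. For a string of fewer than $T$ outcomes, $P_w$ denotes the probability that $Y$ begins with that string. The identified set $\Gamma$ consists of all $\tilde\gamma\in\mathbb R^p$ that generate the same $P_w$ with some distributions $\tilde Q_w$. A moment function $m$ is \emph{valid} at $(w,\gamma)$ if $\sum_ym(y)p_w(y,\gamma,\alpha)=0$ for all $\alpha$.

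For $p=2$, the conditional likelihood of Chamberlain (1985) involves only $\gamma_2$, but computations by Honor\'{e} and Kyriazidou (2019) indicated that both coefficients are identified. H\&W explained this by finding moment functions. They conjectured, and Dano (2023) proved, that moment functions valid for general covariate values exist if and only if $T\geq p+2$. H\&W also found special moment functions that require covariates to be equal across periods. They used these to obtain identification in some shorter panels, notably for $p=2$ and $T=3$.\footnote{We claim no novelty for the case $T=3$ of Theorem 1(ii).} Kruiniger (2023) showed that for $p=2$ and $T\in\{3,4,5\}$ the model without covariates has exactly $T-2$ more moment functions than the general model. Dobronyi, Gu, Kim and Russell (2026) characterize $\Gamma$ through a truncated moment problem that can be solved numerically. As far as we know, it has remained open for which pairs $(p,T)$ the set $\Gamma$ is a point, and what is identified when it is not.

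To state the answer, let $T\geq3$ and $k=T-2$. Let $L\subseteq\mathbb R^p$ be spanned by

\smallskip
(L1) the unit vectors $e_l$ with $l\leq k$ or $l>p-k$, and

(L2) the vectors $(f(1),\ldots,f(p))'$, where $f:\mathbb Z\to\mathbb R$ has period $d$ for some $2\leq d\leq k$ and $f(1)+\cdots+f(d)=0$.

\smallskip
\noindent Let $\Pi$ be the orthogonal projection on $L$. Knowing $\Pi\gamma$ amounts to knowing the first $k$ coefficients, the last $k$ coefficients, and the values of $\sum_l\gamma_lz^l$ at the roots of unity of orders $2,\ldots,k$. Put
\[
p^*(T)=2k+\sum_{d=2}^k\varphi(d).
\]
We call $\gamma$ \emph{regular} if the $2^p$ numbers $\gamma's$, $s\in\{0,1\}^p$, are distinct. This excludes only finitely many hyperplanes.

\begin{theorem}
Let $p\geq1$ and $T\geq3$. Then $\dim L=\min\{p,p^*(T)\}$, and the following hold.

(i) If $\gamma$ is regular and each $Q_w$ has at least $2^T$ support points, then $\gamma+\delta\in\Gamma$ for all sufficiently small $\delta\in L^\perp$.

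(ii) Let $\gamma$ and the $Q_w$ be arbitrary. Then $\gamma_l$ is point identified if $l\leq k$ or $l>p-k$. Moreover, there is a Lebesgue null set $\mathcal E\subset\mathbb R^{2^p}$, which is empty if $T\leq4$, with the following property. If each $Q_w$ is translated by $\mu_w$ and $(\mu_w)_w\notin\mathcal E$, then $\Gamma\subseteq\gamma+L^\perp$, and under random sampling a GMM estimator of $\Pi\gamma$ is root-$n$ consistent and asymptotically normal.
\end{theorem}

We use the word \emph{generically} in the sense of (ii), that is, for distributions $Q_w$ of any shape and almost all locations. Thus a linear combination $b'\gamma$ is generically identified if and only if $b\in L$, and $\gamma$ itself is generically identified if and only if $p\leq p^*(T)$. The first values are as follows.

\begin{center}
\begin{tabular}{l|cccccccc}
$T$ & 3&4&5&6&7&8&9&10\\ \hline
largest $p$ with general moment functions & 1&2&3&4&5&6&7&8\\
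largest identified lag order $p^*(T)$ & 2&5&9&13&19&23&31&37
\end{tabular}
\end{center}

The idea of the proof is that moment functions arise only when two different continuations of a history lead to the same $p$ most recent outcomes. In a short panel this forces most of the initial condition to be periodic, with period at most $k$. Part (i) shows that nothing else is informative. Part (ii) shows that periodic initial conditions reveal all of $\Pi\gamma$. Four lemmas are proved in the appendix.

\medskip
\noindent\textbf{Proof:} The sequences $f$ in (L2) are spanned by the real and imaginary parts of $l\mapsto\omega^l$, where $\omega^d=1\neq\omega$. Let $C(z)$ be the product of the cyclotomic polynomials of orders $2,\ldots,k$, which has degree $\sum_{d=2}^k\varphi(d)$. Then $\delta\in L^\perp$ if and only if
\begin{equation}\label{perp}
\sum_{l=1}^p\delta_lz^l=z^{k+1}C(z)q(z)
\end{equation}
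for a real polynomial $q$ with $\deg q<p-p^*(T)$, where $q=0$ if $p\leq p^*(T)$. This gives the dimension of $L$.

Fix $w$. A \emph{node} of period $t\leq T$ is a history $h=(y_1,\ldots,y_{t-1})$. The root is $\emptyset$, the children of $h$ are $h0$ and $h1$, and every node counts as its own descendant. The \emph{state} at $h$ is $s_h=(y_{t-1},\ldots,y_{t-p})'$. With $a=e^\alpha$ and $c_h=\exp(\gamma's_h)$, the probability that the next outcome is 1 equals
\[
\lambda_h=\frac{ac_h}{1+ac_h}.
\]

\medskip
\noindent\emph{Proof of (i).} We may assume that $L\neq\mathbb R^p$, so that $p>2k$. Take $\delta\in L^\perp$ so small that $\gamma+\delta$ is regular. At both $\gamma$ and $\gamma+\delta$, two nodes have the same constant $c_h$ only if they have the same state. By Lemma 3, the hypothesis of Lemma 2 therefore holds in both directions. Hence $\gamma$ and $\gamma+\delta$ have the same valid moment functions. Taking orthogonal complements, the space
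\[
S=\operatorname{span}\{p_w(\cdot,\gamma+\delta,\alpha):\alpha\in\mathbb R\}\subseteq\mathbb R^{2^T}
\]
does not depend on $\delta$.

We now perturb $Q_w$, in the spirit of Chamberlain (2010). Let $V$ be the span of the bounded functions $\alpha\mapsto p_w(y,\gamma,\alpha)$, $y\in\{0,1\}^T$. Then $\dim V=\dim S$. Define $J_\delta:V\to S$ by
\[
J_\delta\chi=\int p_w(\cdot,\gamma+\delta,\alpha)\chi(\alpha)\,dQ_w(\alpha).
\]
If $J_0\chi=0$, then $\int\chi^2dQ_w=0$, so $\chi$ vanishes on the support of $Q_w$. By Lemma 1, a nonzero element of $V$ has at most $2^T-1$ zeros. Hence $J_0$ is invertible, and by continuity so is $J_\delta$ for small $\delta$. Let
\[
\chi_\delta=J_\delta^{-1}\Big(P_w-\int p_w(\cdot,\gamma+\delta,\alpha)\,dQ_w(\alpha)\Big).
\]
As $\delta\to0$, $\chi_\delta\to0$ in the finite-dimensional space $V$, hence uniformly in $\alpha$. So $d\tilde Q_w=(1+\chi_\delta)\,dQ_w$ is a positive measure for small $\delta$, and $\int p_w(y,\gamma+\delta,\alpha)\,d\tilde Q_w=P_w(y)$ for all $y$. Summing over $y$ shows that $\tilde Q_w$ has mass one. There are finitely many $w$, so (i) follows.

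\medskip
\noindent\emph{Proof of (ii).} We first construct moment functions, using a version of the transition functions of Dano (2023). Let $u$ be a node of period $t$ and let $v$ descend from $u$. Define recursively
\[
\psi_{u,v}=\begin{cases}
y_t&\text{if }v=u,\\
y_t\,[\,c_v/c_u+(1-c_v/c_u)\psi_{u1,v}]&\text{if $v$ descends from }u1,\\
y_t+(1-y_t)(1-c_u/c_v)\psi_{u0,v}&\text{if $v$ descends from }u0.
\end{cases}
\]
The identities
\[
\lambda_u[c_v/c_u+(1-c_v/c_u)\lambda_v]=\lambda_v=\lambda_u+(1-\lambda_u)(1-c_u/c_v)\lambda_v
\]
show by induction that $E[\psi_{u,v}\mid u,\alpha]=\lambda_v$. Also, whatever the value of $\gamma$, we have $\psi_{u,v}=0$ if all outcomes from period $t$ on are 0, and $\psi_{u,v}=1$ if they are all 1.

Suppose that $v_0$ descends from the node $(0)$, that $v_1$ descends from the node $(1)$, and that both have the same state $s$. Write $c=e^{\gamma's}$ and $\lambda=ac/(1+ac)$, and put
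\begin{equation}\label{mom}
m(y,\gamma)=\frac{c_\emptyset}{c}(1-y_1)\psi_{0,v_0}-y_1(1-\psi_{1,v_1}).
\end{equation}
This function is valid at every $\gamma$, because $(c_\emptyset/c)(1-\lambda_\emptyset)\lambda=\lambda_\emptyset(1-\lambda)$. It vanishes at $y=(0,\ldots,0)$ and at $y=(1,\ldots,1)$.

Let $g(W,Y,\gamma)$ stack the moment functions chosen in Steps 1--3 below, each multiplied by the indicator of its initial condition. Each of them depends on $\gamma$ only through $\Pi\gamma$. Write $G(\tilde\gamma)=E[g(W,Y,\tilde\gamma)]$, with the expectation taken under the true distribution. We will show that, outside the null set $\mathcal E$,
\begin{equation}\label{goal}
G(\gamma+\delta)=0\quad\text{or}\quad\nabla G(\gamma)\,\delta=0\qquad\Longrightarrow\qquad\delta\in L^\perp.
\end{equation}
So let $\delta$ satisfy one of the two equations in (\ref{goal}).

\smallskip
\emph{Step 1: the first $k$ lags.} Take $w=0$ and $j\leq\min\{k,p\}$, and write $0^j$ for a string of $j$ zeros. The histories $10^{j-1}$ and $010^{j-1}$ both end in the state $e_j$. Given $\alpha$, their probabilities are $F$ and $F/(1+a)$ for some $F$. Since
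\[
\Big(1-\frac1{1+a}\Big)\frac{F}{1+ae^{\gamma_j}}=e^{-\gamma_j}\,\frac{F}{1+a}\,\frac{ae^{\gamma_j}}{1+ae^{\gamma_j}},
\]
we obtain the moment condition
\[
P_0(10^j)-P_0(010^j)-e^{-\gamma_j}P_0(010^{j-1}1)=0,
\]
which uses $j+2\leq T$ periods. It is linear in $e^{-\gamma_j}$ with a nonzero coefficient. Hence $\delta_j=0$ under either equation.

\smallskip
\emph{Step 2: the last $k$ lags.} We use downward induction over $l>\max\{k,p-k\}$. Put $j=p-l+1\leq k$, and take $w=e_l$, $v_1=10^{j-1}$ and $v_0=010^{j-1}$. By period $j+1$ the initial 1 has left the state, so $v_0$ and $v_1$ both have state $e_j$.

Apart from the root, all nodes on the paths to $v_0$ and $v_1$ have states supported on lags that are at most $j$ or larger than $l$. On these lags $\delta$ is already known to vanish. Hence only the factor $c_\emptyset$ in (\ref{mom}) changes when $\gamma$ is replaced by $\gamma+\delta$, and
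\[
E[m(Y,\gamma+\delta)\mid w,\alpha]=(e^{\delta_l}-1)\lambda_\emptyset(1-\lambda).
\]
The corresponding directional derivative is $\delta_l\lambda_\emptyset(1-\lambda)$. So $\delta_l=0$ under either equation.

Steps 1 and 2 hold for all $Q_w$. If $p\leq2k$ or $k=1$, they complete the proof of (\ref{goal}).

\smallskip
\emph{Step 3: periodic initial conditions.} Let $p>2k$ and fix $d\in\{2,\ldots,k\}$. For each of the $2^d$ sequences $\sigma:\mathbb Z\to\{0,1\}$ with $\sigma_{t+d}=\sigma_t$, take
\[
w(\sigma)=(\sigma_0,\sigma_{-1},\ldots,\sigma_{1-p})'.
\]
These initial conditions are distinct because $p>d$. Compare an individual who breaks the pattern at once with one who first follows it for another cycle. The nodes
\[
(1-\sigma_1)\qquad\text{and}\qquad(\sigma_1,\ldots,\sigma_d,1-\sigma_1)
\]
belong to periods $2$ and $d+2\leq T$. They descend from different children of the root, and both have the state $s=(1-\sigma_1,\sigma_0,\ldots,\sigma_{2-p})'$. Let $m_\sigma$ be the resulting function (\ref{mom}).

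For $j\in\mathbb Z/d\mathbb Z$, let $\Delta_j$ be the sum of the $\delta_l$ with $l\equiv j\pmod d$. We know that $\delta_1=0$. So for the node $u$ of period $t\leq d+1$ on the periodic path,
\[
\delta'(s_u-s)=\sum_j\Delta_j(\sigma_{t-j}-\sigma_{2-j}).
\]
This is unchanged when a constant is added to all $\Delta_j$. Hence $m_\sigma(y,\gamma+\delta)$ depends on $\delta$ only through
\[
b=(\Delta_1-\Delta_d,\ldots,\Delta_{d-1}-\Delta_d)\in\mathbb R^{d-1},
\]
and it is real analytic in $b$. The vector $\delta$ is orthogonal to the period-$d$ vectors in (L2) exactly when $b=0$. It remains to exclude $b\neq0$.

Let $f_\sigma(b,\alpha)=E[m_\sigma(Y,\gamma+\delta)\mid w(\sigma),\alpha]$, and let
\[
\eta_\sigma=\delta'(s_\emptyset-s)=\sum_j\sigma_{1-j}(\Delta_j-\Delta_{j+1}).
\]
If $\sigma_1=0$, then $\psi_{1,v_1}=y_2$. As $\alpha\to\infty$, we have $a\Pr(Y_1=0\mid\alpha)\to1/c_\emptyset$ and $a\Pr(Y_1=1,Y_2=0\mid\alpha)\to1/c$. Given $Y_1=0$, all later outcomes equal 1 with probability tending to one, and then $\psi_{0,v_0}=1$ at every parameter value. The case $\sigma_1=1$ is the same with $\alpha\to-\infty$, $\psi_{0,v_0}=y_2$ and $\psi_{1,v_1}=0$. Therefore
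\begin{equation}\label{lim}
\begin{aligned}
\lim_{\alpha\to\infty}e^{\alpha}f_\sigma(b,\alpha)&=(e^{\eta_\sigma}-1)/c&&\text{if }\sigma_1=0,\\
\lim_{\alpha\to-\infty}e^{-\alpha}f_\sigma(b,\alpha)&=(e^{\eta_\sigma}-1)\,c_\emptyset&&\text{if }\sigma_1=1.
\end{aligned}
\end{equation}
If $b\neq0$, then $\eta_\sigma$ is a nonzero linear form in $(\sigma_1,\ldots,\sigma_d)$. Pair the patterns that differ only in one fixed coordinate with a nonzero coefficient. In each pair, $\eta_\sigma\neq0$ for at least one member. Hence $f_\sigma(b,\cdot)\not\equiv0$ for at least $2^{d-1}\geq d$ patterns.

When $Q_{w(\sigma)}$ is translated by $\mu$, the population moment becomes
\[
F_\sigma(b,\mu)=\int f_\sigma(b,\alpha+\mu)\,dQ_{w(\sigma)}(\alpha).
\]
It is real analytic in $(b,\mu)$, because each $p_w(y,\gamma,\cdot)$ is holomorphic and bounded on the strip $|\operatorname{Im}\alpha|<1$.

We claim that $F_\sigma(b,\cdot)\not\equiv0$ whenever $f_\sigma(b,\cdot)\not\equiv0$. Since $m_\sigma$ vanishes at the two constant outcome vectors, $f_\sigma(b,\alpha)=O(e^{-|\alpha|})$. Its Fourier transform is thus analytic on the real line and vanishes on no interval. The characteristic function of $Q_{w(\sigma)}$ is nonzero near the origin. So the Fourier transform of $F_\sigma(b,\cdot)$, which is the product of the first function and the conjugate of the second, is not identically zero.

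Now apply Lemma 4 with $B=\mathbb R^{d-1}\setminus\{0\}$. For almost all $(\mu_{w(\sigma)})_\sigma$, no $b\neq0$ solves all the equations $F_\sigma(b,\mu_{w(\sigma)})=0$.

For the second equation in (\ref{goal}), replace $m_\sigma(y,\gamma+\delta)$ by the derivative of $m_\sigma(y,\cdot)$ at $\gamma$ in the direction $\delta$. This derivative is linear in $b$ and vanishes at the two constant outcome vectors. It satisfies (\ref{lim}) with $\eta_\sigma$ in place of $e^{\eta_\sigma}-1$. So the same argument applies. Let $\mathcal E$ be the union over $d$ of the resulting null sets. This proves (\ref{goal}).

If $T=4$, only $d=2$ occurs, and no exceptional set is needed. Take $(\sigma_1,\sigma_2)=(0,1)$, $w=w(\sigma)$ and $\xi=c_\emptyset/c$. The moment condition reads
\[
\xi\big[e^{\gamma_1}\{P_w(01)-P_w(0111)\}+P_w(0111)\big]+(1-e^{\gamma_1})P_w(0110)-P_w(10)=0.
\]
The coefficient of $\xi$ is positive. Replacing $\gamma$ by $\gamma+\delta$ multiplies $\xi$ by $e^{\eta_\sigma}$, where $\eta_\sigma=\Delta_1-\Delta_2$. Hence $b=0$ under either equation.

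\smallskip
\emph{Step 4: conclusion.} If $\gamma+\delta\in\Gamma$, then $G(\gamma+\delta)=0$, because $g$ is valid at every parameter value. So Steps 1 and 2 identify the first and last $k$ coefficients, and (\ref{goal}) gives $\Gamma\subseteq\gamma+L^\perp$.

By (\ref{goal}), the restriction of $G$ to $L$ has the unique zero $\Pi\gamma$, and its Jacobian there has full column rank. The data take finitely many values and $g$ is smooth in the parameter. Consider the GMM estimator based on $g$, with a fixed positive definite weight matrix, over a compact subset of $L$ that contains $\Pi\gamma$ in its relative interior. It is consistent and root-$n$ asymptotically normal by Theorems 2.6 and 3.4 of Newey and McFadden (1994). \hfill Q.E.D.

\medskip
Remark 1: Since $\sum_{d\leq k}\varphi(d)=3k^2/\pi^2+O(k\log k)$, the smallest $T$ with $p\leq p^*(T)$ is $\pi\sqrt{p/3}+O(\log p)$. Counting the initial condition, $p+O(\sqrt p)$ waves are needed, whereas the general moment functions need $2p+2$. For example, an AR(12) model needs $T=6$ rather than $T=14$.

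\smallskip
Remark 2: Taking $q=1$ in (\ref{perp}) and noting that $C(1)\neq0$ shows that $(1,\ldots,1)'\notin L$ when $p>p^*(T)$. So the total state dependence $\gamma_1+\cdots+\gamma_p$ is generically identified only when every coefficient is. For $p=6$ and $T=4$, the data always determine $\gamma_1$, $\gamma_2$, $\gamma_5$, $\gamma_6$ and $\gamma_3-\gamma_4$, but generically not $\gamma_3+\gamma_4$.

\smallskip
Remark 3: Part (i) concerns the sharp identified set, so moment inequalities cannot lower the threshold. If $T\leq2$, no two nodes below different children of the root share a state. The proof of (i) then shows that $\Gamma$ contains a full neighbourhood of $\gamma$.

\smallskip
Remark 4: For regular $\gamma$, Lemma 1 gives $\dim V=2T$ when $p=1$ and $\dim V=3T-2$ when $p=2$ and $T\geq2$, in agreement with Kruiniger (2023). Representing the probabilities by rational functions of $e^\alpha$, as we do there, follows that paper, Dobronyi et al.\ (2026) and Dano (2023).

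\smallskip
Remark 5: We do not know whether $\mathcal E$ can be nonempty when $T\geq5$. Whether (\ref{goal}) holds depends only on observable probabilities. Note also that periodic initial conditions may be rare when $p$ is large, so the asymptotic variance can be large.

\section{Some results for the model with covariates}

We now add $x_t'\beta$, with $\beta\in\mathbb R^K$, to the index of period $t$. The covariates $X=(X_1,\ldots,X_T)$ are strictly exogenous, and the distribution $Q_{w,x}$ of $A$ given $(W,X)=(w,x)$ is unrestricted. We put $\gamma_l=0$ for $l>p$.

When $X$ has finite support, we call $(\beta,\gamma)$ regular if, for every support point $x$, the equality $x_t'\beta+\gamma's=x_r'\beta+\gamma'\tilde s$ with $s,\tilde s\in\{0,1\}^p$ implies $x_t=x_r$ and $s=\tilde s$. Again this excludes only finitely many hyperplanes.

\begin{theorem}
Let $p\geq1$ and $T\geq3$.

(a) Suppose that $X$ has finite support, $(\beta,\gamma)$ is regular, and each $Q_{w,x}$ has at least $2^T$ support points. Then $(\beta,\gamma+\delta)$ is in the identified set for all sufficiently small $\delta\in L^\perp$. If in addition $T\leq p+1$ and $x_t\neq x_r$ for all $t\neq r$ and all support points, then the identified set contains a neighbourhood of $(\beta,\gamma)$.

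(b) Suppose that some constant path $(\bar x,\ldots,\bar x)$ has positive probability jointly with every $w$. Then Theorem 1(ii) continues to hold for $\gamma$, with the translations applied on that path. If the vectors $x_1-x_2$, over all $x$ with $x_2=x_3$ and $\Pr(W=0,X=x)>0$, span $\mathbb R^K$, then $\beta$ is point identified.

(c) Let $T=3$. Suppose that there is a ball $\mathcal B\subset\mathbb R^{3K}$ centred at the origin such that
\begin{itemize}
\item $\mathcal B$ lies in the support of $X$ given $W=w$ for $w\in\{0,e_2,\ldots,e_p\}$;
\item for each $l\in\{2,\ldots,p\}$, some $x\in\mathcal B$ satisfies $(x_3-x_2)'\beta=\gamma_{l+1}-\gamma_{l+2}$;
\item for some $M>0$ we have $Q_{0,x}([-M,M])\geq1/M$ for all $x\in\mathcal B$.
\end{itemize}
Then $(\beta,\gamma)$ is point identified.
\end{theorem}

Thus the threshold $p^*(T)$ also applies to discrete covariates that satisfy the conditions in (b). If the covariates are discrete and include a time trend or time dummies, $T\geq p+2$ is necessary. Under the conditions in (c), $T=3$ suffices for every $p$. Part (c) uses the matching idea of Honor\'{e} and Kyriazidou (2000), and we make no claim about the rate of estimation in that case.

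\medskip
\noindent\textbf{Proof:} (a) Fix $(w,x)$, and let $c_h=\exp(x_t'\beta+\gamma's_h)$ for a node of period $t$. By regularity, equal constants imply equal states. Since $\beta$ is held fixed, Lemmas 2 and 3 apply as before, and the proof of Theorem 1(i) goes through.

Under the additional conditions, equal constants also imply equal periods. When $T\leq p+1$, the period and the state determine the node. So all constants are distinct, at $(\beta,\gamma)$ and at all nearby values. The hypothesis of Lemma 2 is then vacuous, and the same proof allows perturbations in every direction.

(b) On the constant path, the model is that of Section 1 with fixed effect $A+\bar x'\beta$. This gives the first claim, and in particular identifies $\gamma_1$.

For the rest of the proof take $w=e_l$, or $w=0$, which we treat as $l=p+1$. Let $z_t=x_t'\beta+\gamma_{l+t-1}$ be the index of period $t$ when $y_1=\cdots=y_{t-1}=0$. Put $H(z)=(1+e^{\alpha+z})/(1+e^{\alpha+z+\gamma_1})$. Multiplying out the probabilities given $(w,x,\alpha)$ yields
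\[
\frac{\Pr(10)}{\Pr(010)+e^{-\gamma_1}\Pr(011)}=e^{z_1-z_2}\,\frac{H(z_2)}{H(z_3)}.
\]
For $z_2=z_3$ this is a special moment condition of H\&W. In general, $|(\log H)'|\leq1$. Integrating over $\alpha$ therefore gives, almost surely,
\begin{equation}\label{ineq}
\left|\log\frac{P_{w,x}(10)}{P_{w,x}(010)+e^{-\gamma_1}P_{w,x}(011)}-(z_1-z_2)\right|\leq|z_3-z_2|.
\end{equation}
With $w=0$ and $x_2=x_3$, this determines $(x_1-x_2)'\beta$, which proves (b).

(c) Let $(\tilde\beta,\tilde\gamma)$ be in the identified set, with indices $\tilde z_t$. It satisfies (\ref{ineq}) too. Take $w=0$, and let $x\to0$ through points at which both versions of (\ref{ineq}) hold. Then
\[
\frac{P_{0,x}(010)+e^{-\tilde\gamma_1}P_{0,x}(011)}{P_{0,x}(010)+e^{-\gamma_1}P_{0,x}(011)}\to1.
\]
The third condition keeps $P_{0,x}(011)$ away from zero, so $\tilde\gamma_1=\gamma_1$. The logarithms in the two versions of (\ref{ineq}) now coincide, whence
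\[
|(\tilde z_1-\tilde z_2)-(z_1-z_2)|\leq|z_3-z_2|+|\tilde z_3-\tilde z_2|.
\]
Both sides are continuous in $x$, so this holds on all of $\mathcal B$. Taking $w=0$ and $x_2=x_3$ gives $\tilde\beta=\beta$.

Finally, take $w=e_l$ for $l=p,p-1,\ldots,2$ in turn. By induction, $\tilde z_2=z_2$ and $\tilde z_3=z_3$. By the second condition, some $x\in\mathcal B$ has $z_2=z_3$. At that point $\tilde z_1=z_1$, so $\tilde\gamma_l=\gamma_l$. \hfill Q.E.D.

\appendix
\section{Appendix}

A \emph{tree} $\mathcal K$ is a finite, possibly empty, set of binary strings that is closed under taking prefixes. Each $h\in\mathcal K$ carries a constant $c_h>0$. Starting from the root, we append a 1 to the current string $h$ with probability $\lambda_h=ac_h/(1+ac_h)$ and a 0 otherwise, and we stop on leaving $\mathcal K$.

Let $V(\mathcal K)$ be the span of the probabilities of the terminal strings, as functions of $a$. Let $n_c(\mathcal K)$ be the largest number of nodes with constant $c$ on a single path, and put
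\[
D_{\mathcal K}(a)=\prod_c(1+ca)^{n_c(\mathcal K)}.
\]
We write $\mathcal K_0$ and $\mathcal K_1$ for the subtrees at the children of the root, and $\mathcal P_r$ for the real polynomials of degree at most $r$. The panel model is the tree of all strings of length less than $T$. For this tree $\deg D_{\mathcal K}\leq|\mathcal K|=2^T-1$.

\begin{lemma}
$V(\mathcal K)=\{q/D_{\mathcal K}:q\in\mathcal P_{\deg D_{\mathcal K}}\}$.
\end{lemma}

\noindent\textbf{Proof:} We use induction on the depth. For the empty tree, both sides consist of the constants. Otherwise let $D_i=D_{\mathcal K_i}$ have degree $r_i$, and let $D_*$ be the greatest common divisor of $D_0$ and $D_1$, of degree $r_*$. Up to a constant factor, $D_{\mathcal K}=(1+c_\emptyset a)D_0D_1/D_*$, which has degree $r_0+r_1-r_*+1$.

Since $V(\mathcal K)=(1-\lambda_\emptyset)V(\mathcal K_0)+\lambda_\emptyset V(\mathcal K_1)$, the induction hypothesis gives
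\[
D_{\mathcal K}V(\mathcal K)=(D_1/D_*)\,\mathcal P_{r_0}+a(D_0/D_*)\,\mathcal P_{r_1}\subseteq\mathcal P_{r_0+r_1-r_*+1}.
\]
The polynomials $D_1/D_*$ and $aD_0/D_*$ are coprime. So the intersection of the two summands consists of the multiples of $aD_0D_1/D_*^2$ of degree at most $r_0+r_1-r_*$. It has dimension $r_*$. The sum therefore has dimension $r_0+r_1+2-r_*$, and the inclusion is an equality. \hfill Q.E.D.

\medskip
Call a node $u$ \emph{relevant} for $h$ if there are nodes $v$ and $v'$, descending from different children of $h$, such that $c_v=c_{v'}$ and $u$ lies on the path from $h$ to $v$, endpoints included.

\begin{lemma}
Let $(\tilde c_h)$ be a second set of constants on $\mathcal K$. Suppose that $\tilde c_u/\tilde c_h=c_u/c_h$ whenever $u$ is relevant for $h$ under $(c_h)$. Then every moment function that is valid under $(c_h)$ is valid under $(\tilde c_h)$.
\end{lemma}

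\noindent\textbf{Proof:} We use induction on the depth. The empty tree is trivial, and subtrees inherit the hypothesis. Let $m$ be valid under $(c_h)$, and let $f_i\in V(\mathcal K_i)$ be its conditional mean given $y_1=i$. Validity means that $f_0=-c_\emptyset af_1$. So $f_0$ and $f_1$ can have a pole at $-1/c$ only if $c$ occurs in both $\mathcal K_0$ and $\mathcal K_1$.

Let $\mathcal R$ be the tree formed by the root and the nodes relevant for it. If $c$ occurs in both subtrees, then $\mathcal R_i$ contains every node of $\mathcal K_i$ with constant $c$, so $n_c(\mathcal R_i)=n_c(\mathcal K_i)$. Lemma 1, applied to $\mathcal K_i$ and to $\mathcal R_i$, now shows that $f_i\in V(\mathcal R_i)$.

Hence there is a function $m'$ of the string stopped on leaving $\mathcal R$ that has the same conditional means $f_0$ and $f_1$. It is valid under $(c_h)$. On $\mathcal R$, the constants $\tilde c_u$ are a common multiple of the $c_u$, and this multiple can be absorbed in $a$. So $m'$ is also valid under $(\tilde c_h)$.

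For $i=0,1$, the restriction of $m-m'$ to $\{y_1=i\}$ is valid for $\mathcal K_i$ under $(c_h)$. By induction it is valid under $(\tilde c_h)$. Thus $m=m'+(m-m')$ is valid under $(\tilde c_h)$. \hfill Q.E.D.

\begin{lemma}
Consider the AR($p$) model with $k=T-2\geq1$ and $p>2k$. Let $v$ and $v'$ descend from different children of $h$, and let $s_v=s_{v'}$. Then $s_u-s_h\in L$ for every node $u$ on the path from $h$ to $v$ or to $v'$.
\end{lemma}

\noindent\textbf{Proof:} Renumber the periods so that $h$ belongs to period 1. Let $v$ belong to period $r+1$ and have history $y$, and let $v'$ belong to period $r+d+1$ and have history $y'$. We may assume $d\geq0$. Then $r\geq1$ and $r+d\leq k+1$. Moreover, $y_j=y'_j$ for $1-p\leq j\leq0$, and $y_1\neq y'_1$. The equality of the states says that
\[
y_j=y'_{j+d}\qquad\text{for }r+1-p\leq j\leq r.
\]
This range includes $j=1$ because $r\leq k+1\leq p$. Hence $d\neq0$, and so $1\leq r,d\leq k$.

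The equations with $j\leq0$ give $y'_j=y'_{j+d}$. So there is a sequence $\sigma$ of period $d$ that agrees with $y'$ on $[r+1-p,\,d]$ and with $y$ on $[r+1-p,\,0]$.

Let $u$ belong to period $t$, and let $k<l\leq p-k$. Then $t-l\geq k+1-p\geq r+1-p$. On the path to $v$ we have $t-l\leq r-k\leq0$. On the path to $v'$ we have $t-l\leq r+d-k\leq d$. In both cases the $l$-th coordinate of $s_u$ is $\sigma_{t-l}$.

On the coordinates $k<l\leq p-k$, the vector $s_u-s_h$ thus coincides with $f(l)=\sigma_{t-l}-\sigma_{1-l}$. This sequence is zero if $d=1$, and is of the type (L2) if $d\geq2$. The remaining coordinates are covered by (L1). \hfill Q.E.D.

\begin{lemma}
Let $B\subseteq\mathbb R^r$ be open and let $F_1,\ldots,F_N:B\times\mathbb R\to\mathbb R$ be real analytic. Suppose that for each $b\in B$ at least $r+1$ of the functions $F_i(b,\cdot)$ are not identically zero. Then, for almost all $\mu\in\mathbb R^N$, no $b\in B$ satisfies $F_i(b,\mu_i)=0$ for all $i$.
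\end{lemma}

\noindent\textbf{Proof:} Let $(b,\mu)$ be a solution. Choose a set $I$ of $r+1$ indices with $F_i(b,\cdot)\not\equiv0$, and let $n_i\geq1$ be the order of the zero of $F_i(b,\cdot)$ at $\mu_i$. Then $(b,\mu)$ belongs to the subset of $B\times\mathbb R^N$ defined by
\[
\partial_{\mu_i}^{\,n_i-1}F_i(b,\mu_i)=0,\qquad\partial_{\mu_i}^{\,n_i}F_i(b,\mu_i)\neq0,\qquad i\in I.
\]
The Jacobian of these $r+1$ equations with respect to $(\mu_i)_{i\in I}$ is diagonal and nonsingular. So the subset is a smooth manifold of dimension $N-1$, and its projection on $\mathbb R^N$ is a null set. There are only countably many choices of $I$ and $(n_i)$. \hfill Q.E.D.

\end{document}
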